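# A short proof of linear convergence, without error bounds, of a thresholded proximal ADMM for BPDN

Claude

*Autonomous unpublished manuscript*

**Abstract:** Basis pursuit denoising (BPDN) is a standard model for sparse signal recovery. Xue, Du, Sun and Wang solve it by a proximal alternating direction method of multipliers (ADMM) with a relaxation and thresholding step. When the first proximal matrix is positive definite and the second is positive semi-definite, they prove global convergence. They obtain an $R$-linear rate under two further hypotheses: an error bound, and a restriction linking its constant to the relaxation parameter. In this paper, we give a short, self-contained proof of both conclusions for the same proximal matrices, with neither further hypothesis. No error bound is assumed, quoted or derived. One inequality gives convergence, and the same inequality, rescaled at the limit, gives the rate. The convergence factor is not explicit.

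**Keywords:** proximal ADMM; BPDN problem; global convergence; $R$-linear convergence; Fejér monotonicity

**Mathematics Subject Classification:** 90C25, 90C30, 65K05

## 1. Introduction

In compressive sensing, a sparse vector in $\mathcal R^n$ is sought from measurements $b\in\mathcal R^m$ taken with a matrix $A\in\mathcal R^{m\times n}$. One common approach is to solve the basis pursuit denoising (BPDN) problem

$$\min_{x\in\mathcal R^n}\ \frac12\|Ax-b\|^2+\mu\|x\|_1, \tag{1.1}$$

where $\mu>0$. We place no condition on $A$, so the minimizer need not be unique.

The alternating direction method of multipliers (ADMM) and its variants apply to (1.1) once the variable is split. Ye and Yuan [1] use the ADMM step as a descent direction for the distance to a solution. Sun, Sun and Wang [2] allow any positive dual step size in a proximal ADMM whose output is averaged with the current iterate. Xue, Du, Sun and Wang [3] threshold the current iterate before averaging. They prove global convergence when the first proximal matrix is positive definite [3, Theorem 3.2]. Their main rate result [3, Theorem 3.3] gives $R$-linear convergence under two more hypotheses. The first is an assumption that yields an error bound $\|w^k-w^*\|\le\hat\mu\|w^k-\hat w^k\|$, with $w^*$ a solution. The second is

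$$\tfrac34\hat\mu^2<(\eta-\rho)\rho<\tfrac54\hat\mu^2, \tag{1.2}$$

in the notation of Algorithm 3.1 below.

For methods without thresholding, linear rates on problems such as (1.1) are well known. Yang and Han [4] and Han, Sun and Zhang [5] establish them for ADMM and its proximal versions. Van Treek, Peña, Vera and Zuluaga [6] treat piecewise linear averaged operators in general. These proofs rest on polyhedral error bounds going back to Hoffman [7] and Robinson [8]. On the other hand, Lins [9, Theorem 4.2] uses local homogeneity and compactness to show that a convergent exact orbit of a nonexpansive piecewise affine map in finite dimensions converges linearly. His argument is the closest to ours, and the idea of rescaling at the limit is already there. However, the thresholded iterates of [3] do not form an exact orbit.

In this paper, we prove both theorems of [3] without the error bound and without (1.2). The motivation is to obtain the rate from the inequality that already proves convergence. Our convergence proof follows the standard arguments for paracontractions [10] and quasi-Fejér sequences [11]. For the rate, we show that slow convergence would produce solutions much closer to the iterates than their own limit is, which Fejér monotonicity forbids. This last step is akin to the analysis of limiting directions of Fejér sequences by Bauschke, Krishan Lal and Wang [12], who extend work of Rockafellar. None of these results is invoked in the proofs, which need only basic facts on subgradients and the Bolzano–Weierstrass theorem.

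Section 2 reformulates (1.1) and collects these facts. Section 3 recalls the algorithm and proves its global and $R$-linear convergence. Section 4 compares the proof with earlier ones, and Section 5 concludes.

Some notation is needed. We write $\|\cdot\|$ for the Euclidean norm and $(x;y)$ for $(x^\top,y^\top)^\top$. Positive semi-definite matrices are understood to be symmetric, and $\|x\|_G^2=x^\top Gx$ for such a matrix $G$. A sequence $\{w^k\}$ converges $R$-linearly to $\bar w$ if $\|w^k-\bar w\|\le Kq^k$ for all $k$, with constants $K>0$ and $q\in(0,1)$.

## 2. Reformulation of BPDN problem and preliminaries

### 2.1. Reformulation of BPDN problem

Put $\theta_1(x)=\frac12\|Ax-b\|^2$ and $\theta_2(x)=\mu\|x\|_1$. Problem (1.1) amounts to minimizing $\theta_1(x_1)+\theta_2(x_2)$ subject to $x_1=x_2$, with augmented Lagrangian

$$\mathcal L_\beta(x_1,x_2,\lambda)=\theta_1(x_1)+\theta_2(x_2)-\lambda^\top(x_1-x_2)+\frac\beta2\|x_1-x_2\|^2 .$$

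Let $\mathcal W^*$ be the set of all $w=(x_1;x_2;\lambda)\in\mathcal R^{3n}$ such that

$$\lambda=\nabla\theta_1(x_1),\qquad -\lambda\in\partial\theta_2(x_2),\qquad x_1=x_2. \tag{2.1}$$

By the definition of a subgradient, this is the solution set of the variational inequality [3, (2.4)]. A point $x$ solves (1.1) if and only if $(x;x;\nabla\theta_1(x))\in\mathcal W^*$. The objective of (1.1) is continuous and coercive, so $\mathcal W^*\ne\emptyset$.

### 2.2. Preliminaries

We use two facts. First, adding two subgradient inequalities for a convex function $\theta$ gives

$$(y-y')^\top(g-g')\ge0\qquad\text{for } g\in\partial\theta(y),\ g'\in\partial\theta(y'). \tag{2.2}$$

Second, $g\in\partial\theta_2(y)$ if and only if each pair $(y_i,g_i)$ lies in one of the three closed convex sets

$$(-\infty,0]\times\{-\mu\},\qquad \{0\}\times[-\mu,\mu],\qquad [0,\infty)\times\{\mu\}. \tag{2.3}$$

The thresholding step is defined as follows.

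**Definition 2.1.** *Fix $C>0$. For $k\ge0$, the vector $\psi_k(w)$ is obtained from $w$ by setting to zero every entry of absolute value at most $C/(n2^k)$.*

## 3. Algorithm and convergence

In this section, we recall the method of [3] and prove its two convergence properties.

**Algorithm 3.1** ([3]).

**Step 0.** Choose $\beta,\gamma,\varepsilon>0$, positive semi-definite $R_1,R_2\in\mathcal R^{n\times n}$, and $w^0\in\mathcal R^{3n}$. Let $\eta=\min\{\gamma,1/\gamma\}$, choose $\rho\in(0,\eta)$, and set $k=0$.

**Step 1.** From $w^k=(x_1^k;x_2^k;\lambda^k)$, compute $\hat w^k=(\hat x_1^k;\hat x_2^k;\hat\lambda^k)$ by

$$\begin{cases}
\hat x_1^k=\operatorname{argmin}_{x_1}\ \mathcal L_\beta(x_1,x_2^k,\lambda^k)+\frac12\|x_1-x_1^k\|_{R_1}^2,\\
\hat x_2^k=\operatorname{argmin}_{x_2}\ \mathcal L_\beta(\hat x_1^k,x_2,\lambda^k)+\frac12\|x_2-x_2^k\|_{R_2}^2,\\
\hat\lambda^k=\lambda^k-\gamma\beta(\hat x_1^k-\hat x_2^k).
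\end{cases}$$

**Step 2.** Stop if $\|w^k-\hat w^k\|\le\varepsilon$.

**Step 3.** Put $w^{k+1}=\rho\hat w^k+(1-\rho)\psi_k(w^k)$, increase $k$ by one, and return to Step 1.

As in [3], the analysis concerns infinite sequences, so we disregard the stopping test.

Both subproblems are strongly convex. Hence Step 1 assigns a unique $\hat w$ to every $w=(x_1;x_2;\lambda)$. Write

$$d=(d_1;d_2;d_3)=w-\hat w,\qquad r=\hat x_1-\hat x_2,\qquad T(w)=w-\rho d .$$

Thus $T$ is one iteration without thresholding. The optimality conditions of Step 1, which characterize $\hat w$, are

$$\begin{cases}
\lambda-\beta r+\beta d_2+R_1d_1=\nabla\theta_1(\hat x_1),\\
-\lambda+\beta r+R_2d_2\in\partial\theta_2(\hat x_2),\\
d_3=\gamma\beta r .
\end{cases} \tag{3.1}$$

**Lemma 3.1.** *The fixed point set of $T$ is $\mathcal W^*$, and $T$ is continuous.*

*Proof.* For $\hat w=w$, system (3.1) reduces to (2.1). This proves the first claim.

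The first line of (3.1) is a linear system for $\hat x_1$ with the positive definite matrix $A^\top A+\beta I+R_1$. Hence $\hat x_1$ is an affine function of $w$, and so is $v=\beta\hat x_1-\lambda+R_2x_2$. The second line reads $v-(\beta I+R_2)\hat x_2\in\partial\theta_2(\hat x_2)$. For two points $w,w'$, (2.2) therefore gives

$$\beta\|\hat x_2-\hat x_2'\|^2\le(\hat x_2-\hat x_2')^\top(v-v'),$$

so that $\beta\|\hat x_2-\hat x_2'\|\le\|v-v'\|$. Thus $\hat x_2$, and then $\hat\lambda$ and $T(w)$, depend continuously on $w$. □

From now on $R_1$ is positive definite. We measure distances with the matrix used in [3],

$$M=\operatorname{diag}\Big(R_1,\ \beta I+R_2,\ \frac1{\beta\gamma}I\Big),$$

which is then positive definite. The next estimate is [3, Lemma 3.4], for which we give a direct proof.

**Lemma 3.2.** *Let $R_1$ be positive definite. For all $w\in\mathcal R^{3n}$ and $z\in\mathcal W^*$,*

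$$\|T(w)-z\|_M^2\le\|w-z\|_M^2-\rho(\eta-\rho)\|w-\hat w\|_M^2. \tag{3.2}$$

*In particular, $\|T(w)-z\|_M\le\|w-z\|_M$, and equality forces $w\in\mathcal W^*$.*

*Proof.* Let $e=(e_1;e_2;e_3)=w-z$, so that $\hat w-z=e-d$. The first two blocks of $z$ coincide, and hence $e_1-d_1=(e_2-d_2)+r$. Apply (2.2) to $\theta_1$ and $\theta_2$, with the subgradients given by (3.1) and by (2.1) at $z$. Adding the results, we get

$$\begin{aligned}
0&\le(e_1-d_1)^\top(e_3-\beta r+\beta d_2+R_1d_1)+(e_2-d_2)^\top(-e_3+\beta r+R_2d_2)\\
&=(e_1-d_1)^\top R_1d_1+(e_2-d_2)^\top(\beta I+R_2)d_2+r^\top(e_3-\beta r+\beta d_2)\\
&=e^\top Md-\|d_1\|_{R_1}^2-\|d_2\|_{R_2}^2-\beta\big(\|d_2\|^2-r^\top d_2+\|r\|^2\big),
\end{aligned}$$

where the last line uses $d_3=\gamma\beta r$. Since $2r^\top d_2\le\|d_2\|^2+\|r\|^2$, it follows that

$$2e^\top Md\ \ge\ \|d_1\|_{R_1}^2+\|d_2\|_{R_2}^2+\beta\|d_2\|^2+\beta\|r\|^2\ \ge\ \eta\|d\|_M^2 .$$

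For the second inequality, note that $\|d\|_M^2$ is the middle expression with its last term multiplied by $\gamma$, and that $\eta\le1$ and $\eta\gamma\le1$. Expanding $\|T(w)-z\|_M^2=\|e-\rho d\|_M^2$ now gives (3.2). If the two distances are equal, then $d=0$, and $w\in\mathcal W^*$ by Lemma 3.1. □

We now take the thresholding into account. Step 3 gives $w^{k+1}-T(w^k)=(1-\rho)(\psi_k(w^k)-w^k)$. By Definition 2.1, there is a constant $c>0$ such that

$$\|w^{k+1}-T(w^k)\|_M\le\delta_k:=c\,2^{-k}\qquad(k\ge0). \tag{3.3}$$

For $z\in\mathcal W^*$, define

$$V_k(z)=\|w^k-z\|_M+4\delta_k .$$

Since $4\delta_{k+1}=2\delta_k$, the triangle inequality gives $V_{k+1}(z)\le\|T(w^k)-z\|_M+3\delta_k$. Equivalently,

$$V_k(z)-V_{k+1}(z)\ \ge\ \big(\|w^k-z\|_M-\|T(w^k)-z\|_M\big)+\delta_k . \tag{3.4}$$

The bracket is nonnegative by Lemma 3.2. Hence $V_k(z)$ is strictly decreasing in $k$ for every $z\in\mathcal W^*$. Both theorems come from (3.4).

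**Theorem 3.1.** *If $R_1$ is positive definite, then the sequence $\{w^k\}$ of Algorithm 3.1 converges to a point $\bar w\in\mathcal W^*$.*

*Proof.* Fix $z\in\mathcal W^*$. Since $V_k(z)$ is positive and decreasing, $\{w^k\}$ is bounded and the left side of (3.4) tends to $0$. Let $\bar w$ be a cluster point of $\{w^k\}$. By (3.4) and the continuity of $T$, we have $\|T(\bar w)-z\|_M=\|\bar w-z\|_M$, so $\bar w\in\mathcal W^*$ by Lemma 3.2. Then $V_k(\bar w)$ is decreasing and has a subsequence tending to $0$. Hence $V_k(\bar w)\to0$ and $w^k\to\bar w$. □

To obtain the rate, we need only one more observation: near a solution, $T$ commutes with scaling.

**Lemma 3.3.** *Let $R_1$ be positive definite, let $\bar w\in\mathcal W^*$, and put $S(u)=T(\bar w+u)-\bar w$. There is $a>0$ such that*

$$S(tu)=tS(u)\qquad\text{whenever }\|u\|_M\le a\text{ and }0\le t\le1. \tag{3.5}$$

*Proof.* A pair $(w,w')$ lies in the graph of $T$ exactly when (3.1) holds with $\hat w=w+(w'-w)/\rho$. The first and third lines of (3.1) are affine equations in $(w,w')$. In the second line, choose one of the sets (2.3) for each coordinate. This expresses the graph as a union of $3^n$ closed convex sets, some possibly empty.

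The sets that miss $(\bar w,\bar w)$ have a closed union. By continuity, $(\bar w+u,T(\bar w+u))$ avoids this union when $\|u\|_M\le a$, for some $a>0$. This point then shares a convex set with $(\bar w,\bar w)$, so the segment between them lies in the graph, which is (3.5). □

**Theorem 3.2.** *Let $R_1$ be positive definite, and let $\bar w\in\mathcal W^*$ be the limit of the sequence $\{w^k\}$ of Algorithm 3.1. There is $q\in(0,1)$, which may depend on the sequence, such that*

$$\|w^k-\bar w\|_M\le V_k(\bar w)\le q^kV_0(\bar w)\qquad\text{for all }k\ge0 .$$

*In particular, $\{w^k\}$ converges to $\bar w$ $R$-linearly.*

*Proof.* Take $S$ and $a$ from Lemma 3.3, and set

$$t_k=\frac{V_k(\bar w)}a>0,\qquad u^k=\frac{w^k-\bar w}{t_k}.$$

Then $t_k$ decreases strictly to $0$, and

$$\|u^k\|_M+\frac{4\delta_k}{t_k}=a. \tag{3.6}$$

It suffices to show that $q:=\sup_k t_{k+1}/t_k<1$. Suppose not. Every ratio is less than $1$ and $\{u^k\}$ is bounded, so there is a subsequence along which $t_{k+1}/t_k\to1$, $u^k\to u$ and $t_k\le1$. Below, $k$ runs through this subsequence.

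By (3.5), $T(w^k)-\bar w=S(t_ku^k)=t_kS(u^k)$. Taking $z=\bar w$ in (3.4) and dividing by $t_k$, we obtain

$$a\Big(1-\frac{t_{k+1}}{t_k}\Big)\ \ge\ \big(\|u^k\|_M-\|S(u^k)\|_M\big)+\frac{\delta_k}{t_k}.$$

Both terms on the right are nonnegative, so both tend to $0$. With (3.6), this gives $\|S(u)\|_M=\|u\|_M=a$. By Lemma 3.2, $\bar w+u\in\mathcal W^*$, that is, $S(u)=u$. Then $S(t_ku)=t_ku$ by (3.5), and so

$$z^k:=\bar w+t_ku\in\mathcal W^* .$$

For fixed $k$, the full sequence $\{V_j(z^k)\}_{j\ge0}$ is therefore decreasing. Its limit is $\|\bar w-z^k\|_M=at_k$, because $w^j\to\bar w$. Consequently,

$$a\ \le\ \frac{V_k(z^k)}{t_k}\ =\ \|u^k-u\|_M+\frac{4\delta_k}{t_k}\ \longrightarrow\ 0,$$

which contradicts $a>0$. □

**Remark 3.1.** Theorem 3.1 is [3, Theorem 3.2]. Theorem 3.2 gives the conclusion of [3, Theorem 3.3] without [3, Assumption 3.1] and without (1.2). Moreover, the proofs use only $\eta\le1$ and $\eta\gamma\le1$. Both theorems thus hold for all $0<\rho<\min\{1,1/\gamma\}$, which is a larger range when $\gamma<1$.

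## 4. Discussion

The proof can be compared with three earlier arguments.

First, the analysis in [3] uses auxiliary matrices $G,Q,H_1,H_2$ and an auxiliary function $L_k$. It treats $\gamma\le1$ and $\gamma>1$ separately, and it splits the proof of each theorem according to the size of the thresholding error. None of this is needed here. Lemma 3.2 covers all $\gamma$ at once, and the term $4\delta_k$ in $V_k$ absorbs the thresholding.

Second, one could remove the extra hypotheses of [3] by adapting the error bound method of [4–6]. That route also needs a descent inequality and a piecewise description of the problem. In addition, it needs Hoffman's theorem on each piece, a local error bound assembled from the pieces, a perturbed recursion for the distance to $\mathcal W^*$, and a passage from that distance to $\|w^k-\bar w\|$. Here these steps are replaced by (3.5) and a second use of (3.4).

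The properties we use are in fact too weak to imply an error bound. Consider the planar map

$$(s,t)\mapsto\Big(s,\ \frac{|s|\,t}{|s|+|t|}\Big),\qquad (0,0)\mapsto(0,0).$$

It is continuous, its fixed points form the $s$-axis, and it moves every other point strictly closer to each fixed point. It also satisfies (3.5) at the origin, so the proof of Theorem 3.2 applies to any sequence that obeys (3.3) for this map and tends to the origin. Yet the residual divided by the distance to the fixed point set is $|t|/(|s|+|t|)$, which has infimum $0$ on every neighbourhood of the origin.

Third, Lins [9] also avoids error bounds. He uses nonexpansiveness to show that the points attracted to the limit form a closed set, and then a covering argument to find a power of the map that contracts them locally towards the limit. When the solution is not unique, nothing keeps a thresholded iterate in that set. Our argument examines a single step, compares iterates only with solutions, and handles the perturbation in the same inequality.

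Two limitations should be noted. The factor $q$ comes from compactness, whereas error bound methods express a factor through the error bound constant. Also, like the theorems of [3], ours require $R_1$ to be positive definite. For $R_1=\tau I-A^\top A$ this means $\tau>\|A\|_2^2$, where $\|A\|_2$ is the spectral norm. The choice $\tau=0.5$ with $\|A\|_2=1$ in the experiments of [3] is thus covered by neither analysis.

## 5. Conclusions

In this paper, we have shown that the thresholded proximal ADMM of Xue, Du, Sun and Wang converges $R$-linearly for every BPDN problem and every initial point, provided that $R_1$ is positive definite, $R_2$ is positive semi-definite and $0<\rho<\min\{1,1/\gamma\}$. The proof applies one monotonicity inequality twice, first to the iterates and then to their rescaled errors, and it uses no error bound.
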